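# The number of switchings of sparse optimal controls for infinite-dimensional linear systems, with applications to graphon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the number of switchings of a sparse optimal control grow with the dimension of the state, so they say nothing about large networks. This paper gives sharp, dimension-free bounds for linear systems in Hilbert space with finitely many bounded inputs. The cost is the $L^0$ norm of the input plus $\lambda$ times the squared terminal error. For an input vector $b$, let $\kappa(R)$ be the number of GMRES iterations that reduce the residual of the static equation $Ax=b$ to $1/R$. We obtain three results. (i) Among problems with terminal error below $R/(2\lambda)$, the largest number of switchings of this input between $0$ and $1$ is exactly $\kappa(R)$ if $A$ is self-adjoint and dissipative. If $A$ has a bounded skew-symmetric part, it lies between $\kappa(R)$ and $k+O(\sqrt{k+1})$, where $k=\kappa(CR)$ and the constants are explicit. (ii) For bounded $A$, the $L^0$ and $L^1$ problems have the same solutions for all targets if and only if the GMRES residuals of every input vector tend to zero. For bounded $A$ and one input, we also characterize existence. (iii) Along undirected networks converging to a graphon in the cut norm, the number of switchings stays bounded for $R$ below a threshold set by the kernel of the graphon. Above the threshold it diverges, provided that the input excites infinitely many eigenvalues.

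**Keywords:** optimal control, maximum hands-off control, number of switchings, Krylov subspace, graph limit.

## I. Introduction

Large networks are often driven through a few actuators that should be idle most of the time. Sparse optimal control meets this demand by minimizing the length of the support of the input [17]. The resulting inputs take only the values $0$ and $\pm1$. The cost of implementing them is therefore set by the number of switchings, which determines how much data must be transmitted and how often an actuator is turned on.

The classical bounds on this number count dimensions. Feldbaum's theorem gives $n-1$ switchings for time-optimal controls of an $n$-dimensional system with real eigenvalues [6]. Complex eigenvalues are treated in [10], and long horizons in [5]. For sparse control, Nagahara, Quevedo and Nešić proved the bound $2nm(1+T\omega_0/\pi)$, where $m$ is the number of inputs, $T$ is the horizon, and $\omega_0$ is the largest imaginary part of an eigenvalue [17]. The recent survey [2, Theorem 18] still quotes this bound.

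In infinite dimensions, the available results are qualitative. Tröltzsch and Wachsmuth showed that the switchings of sparse boundary controls of the one-dimensional heat equation can accumulate only at the final time [20]. Christof constructed a parabolic bang-bang control with infinitely many switchings [4].

Ikeda and Nagahara [13] brought sparse control to bounded operators on $L^2_{[0,1]}$ and to the graphon systems of [9]. They proved that $L^1$ optimal controls are sparse optimal if each pair $(A,Ab_j)$ is approximately controllable. They also proved that optimal values converge along convergent graph sequences, assuming that the limit problem has a solution. Later work treats parametric uncertainty [8] and actuator placement [12]. It has remained unclear when the sparse optimal control of the limit system exists, and whether the optimal controls of the finite networks stay simple as the networks grow.

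We show that both questions are governed by a quantitative form of the condition in [13]. For an input vector $b$, put
$$r_k=\min\{\|P(A)b\|:\deg P\le k,\ P(0)=1\},\qquad \kappa(R)=\min\{k:r_k\le1/R\}.$$
Thus $r_k$ is the residual after $k$ steps of the GMRES method for $Ax=b$ [19]. Let $S(R)$ be the largest number of switchings of this input between $0$ and $1$, over all problems with terminal error below $R/(2\lambda)$, where $\lambda$ is the terminal weight. For self-adjoint dissipative $A$ and every horizon, we prove
$$S(R)=\kappa(R).$$
Two-sided bounds of the same kind hold whenever $A$ has a bounded skew-symmetric part. This includes every operator considered in [13].

We then derive a necessary and sufficient condition for $L^0$–$L^1$ equivalence when $A$ is bounded, and for existence when there is also only one input. Finally, we find the threshold below which switching numbers stay bounded along a convergent graph sequence. To our knowledge, the link between switchings and Krylov residuals is new. The zero-counting tool is Rolle's theorem in the complex form due to Voorhoeve [21]; see also [15].

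Section II fixes notation. Section III treats systems in Hilbert space, and Section IV treats large networks. Section V computes examples, and Section VI lists what remains open.

## II. Mathematical preliminaries

Let $\mathcal H$ be a real Hilbert space, and let $A$ generate a strongly continuous semigroup $e^{As}$ on $\mathcal H$. Its domain is $D(A)$ and its adjoint is $A'$. Fix $T>0$ and put $M=\sup_{0\le s\le T}\|e^{As}\|$. Let $\omega\in[0,\infty]$ be the least constant such that
$$|(x,Ay)-(Ax,y)|\le2\omega\|x\|\|y\|\qquad(x,y\in D(A)).\tag{1}$$
For bounded $A$ we have $\omega=\|A-A'\|/2$, and for self-adjoint $A$ we have $\omega=0$. If $A$ is dissipative, that is, $(x,Ax)\le0$ on $D(A)$, then $M=1$.

A vector $b$ is *smooth* if $b\in D(A^k)$ for all $k$. We put $d=\dim\operatorname{span}\{b,Ab,A^2b,\dots\}$ if $b$ is smooth, and $d=\infty$ otherwise. Polynomials have real coefficients unless stated otherwise. Define
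$$r_k=\min\{\|P(A)b\|:\deg P\le k,\ P(0)=1,\ b\in D(A^{\deg P})\},$$
$$r_\infty=\lim_{k\to\infty}r_k,\qquad\kappa(R)=\min\{k\ge0:Rr_k\le1\},$$
with $\min\emptyset=\infty$.

Suppose that $b\in D(A^k)$ and $r_k>0$. The component $v$ of $b$ orthogonal to $Ab,\dots,A^kb$ has norm $r_k$. Hence $p_k=v/r_k^2$ satisfies
$$\|p_k\|=1/r_k,\qquad(p_k,b)=1,\qquad(p_k,A^ib)=0\quad(1\le i\le k).\tag{2}$$
The same construction gives $p_\infty$ when $b$ is smooth and $r_\infty>0$.

We write $\partial=d/ds$. A continuous function has *at least $N$ sign changes* if it takes nonzero values of alternating signs at $N+1$ increasing points. We use the following classical fact [18, Part V].

**(Z)** A nonzero function $\sum_iQ_i(z)e^{s_iz}$, with distinct real $s_i$ and polynomials $Q_i$, has at most $\sum_i(\deg Q_i+1)-1$ real zeros, counted with multiplicity.

**Lemma 1.** Let $A$ be bounded and $d=\infty$. Then $f(A)b\ne0$ for every nonzero entire function $f$ that is real on $\mathbb R$.

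*Proof.* Write $f=Qg$, where $Q$ is a polynomial and $g$ has no zero in $|z|\le\|A\|$. Then $g(A)$ is invertible, and $Q(A)b\neq0$ because $d=\infty$. ∎

## III. Switchings of sparse optimal controls for infinite-dimensional systems

### A. Problem formulation

Given $b_1,\dots,b_m,x_0\in\mathcal H$, consider the mild solution $x_u$ of
$$\dot x(t)=Ax(t)+\sum_{j=1}^mb_ju_j(t),\qquad x(0)=x_0,\qquad0\le t\le T.$$
The set $\mathcal U$ consists of the measurable controls with values in $[-1,1]^m$. Let $\|u\|_0$ be the sum of the measures of the sets $\{u_j\ne0\}$, and let $\|u\|_1=\sum_j\int_0^T|u_j|\,dt$. For a target $x_f\in\mathcal H$ and a weight $\lambda>0$, we study the two problems of [13].

**Problem 1 (sparse optimal control).** Minimize $J_0(u)=\|u\|_0+\lambda\|x_u(T)-x_f\|^2$ over $\mathcal U$.

**Problem 2 ($L^1$ optimal control).** Minimize $J_1(u)=\|u\|_1+\lambda\|x_u(T)-x_f\|^2$ over $\mathcal U$.

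For $p\in\mathcal H$, define the switching functions $\theta_{j,p}(s)=(p,e^{As}b_j)$ and consider the condition
$$u_j(T-s)\in\operatorname*{arg\,max}_{|v|\le1}\{\theta_{j,p}(s)v-|v|\}\quad\text{for a.e. }s\text{ and all }j.\tag{3}$$
It forces $u_j=0$ where $|\theta_{j,p}|<1$, and $u_j=\pm1$ where $\pm\theta_{j,p}>1$. Where $\theta_{j,p}=\pm1$, it allows any value between $0$ and $\pm1$. The following facts are standard; compare [13], [17].

**Lemma 2.**

1. Problem 2 has a solution, and all its solutions have the same terminal state.
2. A control $u\in\mathcal U$ solves Problem 2 if and only if (3) holds with $p=2\lambda(x_f-x_u(T))$.
3. The solutions of Problem 1 are exactly the solutions of Problem 2 with values in $\{0,\pm1\}^m$.

*Proof.* The set $\mathcal U$ is convex and weakly compact in $L^2$. The cost $J_1$ is convex and continuous, and its second term is strictly convex in $x_u(T)$. This gives 1. The derivative of the second term with respect to $u_j$ is $-\theta_{j,p}(T-\cdot)$, so (3) is the first-order condition of a convex problem. This gives 2.

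For 3, take $u\in\mathcal U$ and a fine partition of $[0,T]$. On each cell, replace $u_j$ by a $\{0,\pm1\}$-valued function whose positive and negative parts have the same integrals as those of $u_j$. The new control has $L^0$ norm $\|u\|_1$. Its terminal state tends to $x_u(T)$ with the mesh size, because $e^{As}b_j$ is uniformly continuous in $s$. Hence $\inf J_0=\min J_1$. Finally, $J_1(u)\le J_0(u)$, with equality exactly when $u$ is $\{0,\pm1\}^m$-valued. ∎

We call $p=2\lambda(x_f-x_u(T))$, with $u$ any solution of Problem 2, the *multiplier* of the target. Conversely, let $p\in\mathcal H$ be arbitrary and let $u$ satisfy (3). Then $u$ solves Problem 2 for
$$x_f=x_u(T)+p/(2\lambda),\tag{4}$$
and the multiplier is $p$. Since $u$ can be chosen $\{0,\pm1\}^m$-valued, every $p$ is the multiplier of a target that admits a sparse optimal control.

Let $N_j^\pm(u)$ be the number of jumps in $(0,T)$ of the indicator function of $\{u_j=\pm1\}$. It is infinite if this indicator is not a.e. equal to a step function. Our object of study is
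$$S_j(R)=\sup\{N_j^+(u):u\text{ solves Problem 1 for some }x_f,\ \ 2\lambda\|x_u(T)-x_f\|<R\}.$$
By (3) and (4), this number depends only on $A$, $b_j$, $T$ and $R$. Replacing $p$ by $-p$ gives the same supremum for $N_j^-$. The total number of switchings is thus at most $2\sum_jS_j(R)$.

From now on we fix an input and omit the index $j$ where possible. By (3), $N^+(u)$ is at least the number of sign changes of $\theta_p-1$. The two numbers are equal if $\theta_p-1$ has finitely many zeros.

**Remark 1.** Comparison with $u=0$ gives $\|p\|\le2\lambda\|x_f-e^{AT}x_0\|$, so an admissible $R$ is known before the problem is solved. Conversely, a target whose multiplier has norm below $R$ lies within $R/(2\lambda)+MT\sum_j\|b_j\|$ of $e^{AT}x_0$.

### B. Analysis on the number of switchings

The upper bound rests on two lemmas. The first applies Voorhoeve's method [21] to a differential inequality. The second allows us to move the zeros of a residual polynomial to the real axis.

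**Lemma 3.** Let $P$ be a polynomial of degree $k$ whose zeros lie in $|\operatorname{Im}z|\le\eta$. Let $\varphi\in C^k[0,T]$ be real, and suppose that $P(\partial)\varphi$ has no zero. Then $\varphi$ has finitely many zeros and at most $k+2T\eta/\pi$ sign changes.

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $z\in\mathbb C$ satisfy $|\operatorname{Im}z|>2\omega$, and write $1/z=\alpha+i\beta$. For all $v\in D(A^2)$,
$$\|(I-\alpha A)^2v\|\le\Big(1-\frac{4\omega^2}{(\operatorname{Im}z)^2}\Big)^{-1/2}\big\|\big((I-\alpha A)^2+\beta^2A^2\big)v\big\|.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $R>0$.

1. Let $P$ be a polynomial with $P(0)=1$, $b\in D(A^{\deg P})$ and $MR\|P(A)b\|\le1$, whose zeros lie in $|\operatorname{Im}z|\le\eta$. Then $\theta_p\pm1$ have finitely many zeros whenever $\|p\|<R$, and $S(R)\le\deg P+2T\eta/\pi$.
2. If $\omega=0$, then $S(R)\le\kappa(MR)$.
3. If $\omega<\infty$ and $k=\kappa(e^{1/4}MR)<\infty$, then $S(R)\le k+\frac4\pi T\omega\sqrt{k+1}$.

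*Proof.* Let $\|p\|<R$. Since $P(0)=1$,
$$P(\partial)(\theta_p-1)(s)=(p,e^{As}P(A)b)-1<0\qquad(0\le s\le T).\tag{5}$$
Lemma 3, applied for $p$ and for $-p$, gives 1.

For 2 and 3, take a polynomial $P$ attaining $r_k$. In 2 we put $k=\kappa(MR)$, which we may assume finite. A pair of nonreal zeros $z,\bar z$ contributes to $P(y)$ the factor $(1-\alpha y)^2+\beta^2y^2$, where $1/z=\alpha+i\beta$. Replacing it by $(1-\alpha y)^2$ preserves $P(0)=1$ and does not raise the degree. Lemma 4, with $v$ the product of the other factors applied to $b$, bounds the resulting change of $\|P(A)b\|$.

If $\omega=0$, we replace all such pairs without increasing $\|P(A)b\|$. Then 1 applies with $\eta=0$, and 2 follows.

For 3, put $\eta=2\omega\sqrt{k+1}$ and replace the pairs with $|\operatorname{Im}z|>\eta$. There are none if $k\le1$. Otherwise there are at most $k/2$, and each multiplies the norm by at most $(1+1/k)^{1/2}$. The new polynomial has residual at most $e^{1/4}r_k\le1/(MR)$, and its zeros lie in $|\operatorname{Im}z|\le\eta$. Now apply 1. ∎

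The lower bound needs no assumption on the generator.

**Theorem 2.** We have $S(R)\ge\kappa(R)$ for all $R>0$. Moreover:

1. Unless $\kappa(R)=\infty$ and $d<\infty$, for every integer $N\le\kappa(R)$ there is $p$ with $\|p\|<R$ such that $\theta_p-1$ has at least $N$ sign changes. For a target with this multiplier, every sparse optimal control has $N^+\ge N$.
2. If $b$ is not smooth, then $r_\infty>0$. For $R>1/r_\infty$, there is then $p$ with $\|p\|<R$ such that $\theta_p-1$ has infinitely many sign changes.

*Proof.* We begin with a perturbation step. Suppose that $b,\dots,A^{n-1}b$ are defined and linearly independent, and that $Rr_{n-1}>1$. By (2),
$$\|p_{n-1}\|<R,\qquad\theta_{p_{n-1}}(s)-1=o(s^{n-1})\quad(s\to0).$$
Choose $q_0,\dots,q_{n-1}$ with $(q_i,A^lb)=\delta_{il}$ for $l<n$, so that $\theta_{q_i}(s)=s^i/i!+o(s^i)$.

Add to $p_{n-1}$ small multiples of $q_{n-1},q_{n-2},\dots,q_0$, in this order. Each addition fixes the sign of $\theta_p-1$ near $0$ as we wish. If it is small enough, it preserves $\|p\|<R$ and the signs at finitely many points chosen earlier. Each addition therefore gives one new point of alternation. We obtain $n-1$ sign changes, and $n$ sign changes if $\theta_{p_{n-1}}\not\equiv1$. There are now four cases.

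*Case 1: $\kappa(R)=n$ is finite.* We may assume $n\ge1$. Then $r_n\le1/R<r_{n-1}$, so $b\in D(A^n)$. Also $(p_{n-1},A^nb)\ne0$. Otherwise $(p_{n-1},P(A)b)=P(0)$ for all $P$ of degree at most $n$, which would give $r_n\ge r_{n-1}$. In particular, $\theta_{p_{n-1}}\not\equiv1$.

Suppose that $\sum_{i\le l}c_iA^ib=0$ with $l<n$ and $c_l\ne0$. Applying $A^{n-l}$ and pairing with $p_{n-1}$ gives $c_l(p_{n-1},A^nb)=0$, which is impossible. So $b,\dots,A^{n-1}b$ are independent, and the perturbation step gives $n$ sign changes.

*Case 2: $\kappa(R)=\infty$, $b$ is smooth, and $d=\infty$.* The perturbation step applies for every $n$.

*Case 3: $\kappa(R)=\infty$ and $d<\infty$.* Here $r_\infty=r_d>1/R$. The function $e^{As}b$ equals its Taylor series, so $\theta_{p_\infty}\equiv1$. By (4), every $\{0,1\}$-valued function is the $j$th component of a sparse optimal control with multiplier $p_\infty$. Hence $S(R)=\infty$.

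*Case 4: $b$ is not smooth.* Together with Case 1, it suffices to prove statement 2. Let $l\ge0$ satisfy $b\in D(A^l)\setminus D(A^{l+1})$. Then $r_\infty=r_l$. This number is positive, since a relation $P(A)b=0$ would make $b$ smooth. Put
$$V=\{b,\dots,A^lb\}^\perp,\qquad E=p_l+V,\qquad\rho(s)=e^{As}b-\sum_{i=0}^l\frac{s^i}{i!}A^ib.$$
For $p\in E$ we have $\theta_p(s)-1=(p,\rho(s))$. For $q\in D(A')$, Taylor's formula gives
$$\lim_{s\to0}s^{-l-1}(q,\rho(s))=\frac{(A'q,A^lb)}{(l+1)!}.\tag{6}$$
The subspace $D(A')$ is dense, and $V$ is closed of finite codimension. Hence $D(A')+V=\mathcal H$, and $D(A')\cap E$ is dense in $E$.

We claim that, for $0<\delta\le T$ and either sign, the closed set $\{p\in E:\pm(p,\rho(s))\ge0\text{ on }[0,\delta]\}$ has empty interior in $E$. Otherwise it contains a ball of some radius $\varepsilon$ centred at a point $\hat p\in D(A')$. For unit vectors $q\in V$ and $s\le\delta$, this gives
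$$\varepsilon|(q,\rho(s))|\le|(\hat p,\rho(s))|=O(s^{l+1}).$$
Together with (6), this shows that $s^{-l-1}\rho(s)$ is weakly bounded on $(0,\delta]$, and hence bounded. Then (6) gives $|(A'q,A^lb)|\le C\|q\|$ on $D(A')$. Thus $A^lb\in D(A)$, a contradiction.

By Baire's theorem, there are $p\in E$ arbitrarily close to $p_l$ such that $\theta_p-1$ takes both signs in every interval $(0,\delta)$. Since $\|p_l\|=1/r_\infty<R$, statement 2 follows. ∎

Theorems 1 and 2 combine into the main theorem.

**Theorem 3.** Let $R>0$ and $T>0$.

1. If $A$ is self-adjoint and dissipative, then $S(R)=\kappa(R)$.
2. If $A$ is self-adjoint, then $\kappa(R)\le S(R)\le\kappa(MR)$.
3. If $\omega<\infty$, in particular if $A$ is bounded, then with $k=\kappa(e^{1/4}MR)$,
$$\kappa(R)\le S(R)\le k+\frac4\pi T\omega\sqrt{k+1}.$$
4. For every generator $A$, we have $S(R)<\infty$ for all $R$ if and only if $r_\infty=0$.

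*Proof.* Statements 1–3 are contained in Theorems 1 and 2. If $r_\infty=0$, a polynomial as in Theorem 1.1 exists for every $R$. If $r_\infty>0$, then $\kappa(R)=\infty$ for $R>1/r_\infty$. ∎

**Remark 2.** If $A$ is a nonsingular $n\times n$ matrix, we may take the normalized characteristic polynomial in Theorem 1.1. This gives the Feldbaum-type bound $S(R)\le n+2T\omega_0/\pi$ for all $R$. A term of order $T\omega$ cannot be avoided. For a planar rotation with frequency $\omega$ and $\|b\|=1$, we have $r_2=0$, while $S(R)\ge T\omega/\pi-2$ for $R>1$.

The switchings constructed in Theorem 2 lie near the final time. The next result shows that, for bounded self-adjoint operators, they can be placed anywhere at the cost of a constant factor in $R$.

**Proposition 1.** Let $A$ be bounded and self-adjoint, and let $d=\infty$. Let $1\le N\le\kappa(e^{-T\|A\|}R)$ and $0<t_1<\dots<t_N<T$. Then there is a target with $\|p\|<R$ for which Problem 1 has a solution, and every solution switches between $0$ and $1$ at each $t_i$.

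*Proof.* See Appendix C. ∎

### C. Analysis on existence and equivalence

We now vary the target, with $x_0$, $T$ and $\lambda$ fixed.

**Theorem 4.**

1. If $r_\infty(b_j)=0$ for all $j$, then Problems 1 and 2 have the same unique solution for every target.
2. Let $A$ be bounded. Problems 1 and 2 have the same solutions for every target if and only if $r_\infty(b_j)=0$ for all $j$.
3. Let $A$ be bounded and $m=1$. Problem 1 has a solution for every target if and only if $r_\infty=0$ or $d<\infty$.

*Proof.* Under the hypothesis of 1, Theorem 1.1 shows that all the functions $\theta_{j,p}\pm1$ have finitely many zeros. Then (3) determines $u$ a.e. and makes it $\{0,\pm1\}^m$-valued. Lemma 2 gives 1.

Let $A$ be bounded and $r_\infty(b_j)>0$. By (2), $\theta_{j,p_\infty}\equiv1$. Choose $u$ satisfying (3) for $p_\infty$ with $u_j\equiv1/2$. For the target (4), this control solves Problem 2 but not Problem 1. This proves 2.

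Suppose in addition that $m=1$ and $d=\infty$, and let $v$ solve Problem 2 for the same target. The terminal states of $u$ and $v$ agree, so $f(A)b=0$ for
$$f(z)=\int_0^Te^{zs}(v-u)(T-s)\,ds.$$
Lemma 1 gives $f\equiv0$, and hence $v\equiv1/2$. By Lemma 2, Problem 1 has no solution.

It remains to prove existence when $m=1$ and $d<\infty$. Let $u$ solve Problem 2. Since $\theta_p$ is analytic, $u$ is $\{0,\pm1\}$-valued unless $\theta_p\equiv1$ or $\theta_p\equiv-1$. Suppose that $\theta_p\equiv1$, so that $0\le u\le1$; the other case is symmetric. Lyapunov's convexity theorem [11] states that, for every integrable $F$ with values in a finite-dimensional space, there is a measurable set $\Omega$ with $\int_\Omega F=\int uF$. Take $F(t)=(1,e^{A(T-t)}b)$. Then $\mathbf 1_\Omega$ also solves Problem 2, and therefore solves Problem 1. ∎

For bounded $A$, the condition $r_\infty(b_j)=0$ says that $b_j$ lies in the closed span of $Ab_j,A^2b_j,\dots$. Assumption 1 of [13] requires this span to be the whole space. For self-adjoint operators, the exact condition has a classical form.

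**Proposition 2.** Let $A$ be self-adjoint, let $b$ be smooth, and let $\nu$ be the spectral measure of $b$. Then $r_\infty=0$ if and only if $\nu(\{0\})=0$ and $\nu$ is the only measure on $\mathbb R$ with its moments. If $A$ is bounded, then $r_\infty=\|\Pi_0b\|$, where $\Pi_0$ is the orthogonal projection onto $\ker A$.

*Proof.* We have $r_k^2=\min\{\int P^2d\nu:\deg P\le k,\ P(0)=1\}$, which is the Christoffel function of $\nu$ at $0$. Its limit is positive if the moment problem is indeterminate, and equals $\nu(\{0\})$ if it is determinate [1, Chapter 2]. Compactly supported measures are determinate. ∎

## IV. Switchings in large-scale finite-dimensional networked systems

### A. Graphs and graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$; see [16]. It defines a compact self-adjoint operator $(T_Wx)(\alpha)=\int_0^1W(\alpha,\beta)x(\beta)\,d\beta$ on $L^2_{[0,1]}$, with $\|T_W\|\le1$. The cut norm $\|U\|_\square$ is the supremum of $|\int_{\Omega_1\times\Omega_2}U|$ over measurable sets $\Omega_1,\Omega_2\subset[0,1]$. For symmetric $U$ with $|U|\le1$, we have [14, Lemma E.6]
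$$\|T_U\|\le2\sqrt2\,\|U\|_\square^{1/2}.\tag{7}$$

Divide $[0,1]$ into $n$ equal intervals. This identifies vectors in $\mathbb R^n$ with step functions, and an undirected graph on $n$ nodes with weights in $[0,1]$ with a step graphon $W^{[n]}$. On step functions, $A^{[n]}=T_{W^{[n]}}$ acts as the adjacency matrix divided by $n$.

### B. Problem formulation

Let $b^{[n]}$ be an input vector of the $n$-node network, and let $S^{[n]}(R)$ be the switching number of $(A^{[n]},b^{[n]})$. The switching function depends only on the projection of $p$ onto the step functions. Hence $S^{[n]}(R)$ is the same whether the state space is $\mathbb R^n$ or $L^2_{[0,1]}$. We use the mode of convergence of [13].

**Assumption 1.** There are a graphon $W$ and $b\in L^2_{[0,1]}$ such that $\|W^{[n]}-W\|_\square\to0$ and $\|b^{[n]}-b\|\to0$.

The symbols $S$, $\kappa$, $r_k$ and $d$ refer to the limit pair $(A,b)=(T_W,b)$. Here $d$ is the number of eigenspaces in which $b$ has a nonzero component. Theorem 3 gives $\kappa(R)\le S(R)\le\kappa(e^TR)$. Define
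$$R^*=1/\|\Pi_0b\|=1/r_\infty\in(0,\infty].$$

### C. Analysis

**Theorem 5.** Let Assumption 1 hold.

1. If $R<R^*$, then
$$S(R)\le\liminf_{n\to\infty}S^{[n]}(R)\le\limsup_{n\to\infty}S^{[n]}(R)\le\lim_{R'\downarrow R}S(R')<\infty.$$
In particular, for every $R$ outside a discrete subset of $(0,R^*)$ and below $R^*$, we have $S^{[n]}(R)=S(R)$ for all large $n$.
2. If $R>R^*$ and $d=\infty$, then $S^{[n]}(R)\to\infty$. More precisely, for every $N$ and all large $n$, there is a target with $\|p\|<R$ for which every sparse optimal control of the $n$-node network has $N^+\ge N$.

*Proof.* By (7), $e^{A^{[n]}s}b^{[n]}\to e^{As}b$ locally uniformly in $s\in\mathbb C$. For fixed $p$, any $N$ sign changes of $\theta_p-1$ therefore persist for all large $n$. With Theorem 2.1, this proves 2.

Now let $R<R^*$. If $\theta_p\equiv1$, then $(p,P(A)b)=P(0)$ for all $P$, so $\|p\|\ge R^*$. Thus $\theta_p\not\equiv1$ for $\|p\|\le R$. For such $p$, the number $N^+$ equals the number of sign changes, and persistence gives the first inequality in 1.

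Take any multipliers $p^{[n]}$ with $\|p^{[n]}\|<R$, and let $\theta^{[n]}$ be their switching functions in the finite networks. Along a subsequence, $p^{[n]}$ converges weakly to some $p$ with $\|p\|\le R$. Then $\theta^{[n]}\to\theta_p\not\equiv1$ locally uniformly in $\mathbb C$. By Hurwitz's theorem, the number of zeros of $\theta^{[n]}-1$ in $[0,T]$ is eventually bounded along this subsequence. Hence $N:=\limsup S^{[n]}(R)$ is finite. The same argument, with the constant sequence $(A,b)$, shows that $S$ is finite on $(0,R^*)$.

We may assume $N\ge1$. Choose the subsequence so that each $\theta^{[n]}-1$ has $N$ sign changes. We transfer these to the limit system by interpolation.

For each $n$, take $L\le d$ distinct nodes in $[0,T]$, with $L$ fixed, and pass to a subsequence along which the nodes converge. The $L$ Newton divided differences of $s\mapsto e^{As}b$ at these nodes converge to confluent divided differences. The limit vectors are linearly independent. Indeed, a nontrivial combination of them equals $f(A)b$, where $f$ has at most $L-1$ real zeros by (Z), while $b$ excites at least $L$ eigenvalues. The divided differences of $\theta^{[n]}-\theta_p$ tend to zero. Solving the Gram system therefore gives $q_n\to p$ in norm such that $\theta_{q_n}=\theta^{[n]}$ at the nodes.

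If $d>N$, take as nodes $N+1$ points at which $\theta^{[n]}-1$ alternates. Then $\theta_{q_n}-1$ has $N$ sign changes.

If $d\le N$, then by (Z) every nonzero function $\theta_q-1$ has at most $d$ real zeros, counted with multiplicity. Hurwitz's theorem then gives $d=N$. Take as nodes $N$ zeros of $\theta^{[n]}-1$ in $(0,T)$. For large $n$, the function $\theta_{q_n}-1$ is nonzero and vanishes at these $d$ points. All of them are thus simple zeros, and we again have $N$ sign changes.

Since $\|q_n\|\to\|p\|\le R$, we obtain $S(R')\ge N$ for all $R'>R$. Finally, $S$ is nondecreasing, integer-valued and finite on $(0,R^*)$, so its jumps form a discrete set. ∎

In the remaining case, $R>R^*$ and $d<\infty$, the graphon does not determine the answer. Complete graphs with constant weight $\tau$, loops included, have the graphon $W\equiv\tau$. For them, Theorem 2 gives $S^{[n]}(R)=\infty$ when $R>R^*$ and $n$ is large. Random graphs with the same limit behave differently.

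**Theorem 6.** Let the $n$-node network be an Erdős–Rényi graph with fixed edge probability $\tau\in(0,1)$. Let the vectors $b^{[n]}$ be deterministic, with $b^{[n]}\to b$. Put $\bar b=\int_0^1b$ and $\sigma=\|b-\bar b\|$. Suppose that $\bar b\ne0$, and that $R^2\sigma^2>1$ is not an integer. Then, with probability tending to one,
$$S^{[n]}(R)=2\lceil R^2\sigma^2\rceil-1,$$
whereas the limit graphon $W\equiv\tau$ has $S(R)=\infty$.

*Proof.* For the limit we have $R^*=1/\sigma<R$, so $S(R)=\infty$ by Theorem 2.

Let $e$ be the constant function $1$, and put $c_n=\sqrt{\tau(1-\tau)/n}$. On the step functions,
$$Y_n:=A^{[n]}/c_n=t_nee'+X_n,\qquad t_n=\tau/c_n\to\infty,$$
where $X_n$ is a normalized Wigner matrix up to a diagonal of norm $o(1)$. We use two known facts. First, $\|X_n\|\to2$ in probability [7]. Second, for deterministic bounded $v_n,w_n$ and each $k$,
$$(v_n,X_n^kw_n)-m_k(v_n,w_n)\to0$$
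in probability, where $m_k$ is the $k$th moment of the semicircle law $\nu_{sc}$ on $[-2,2]$ [3]. By passing to subsequences, we may treat the countably many limits used below as almost sure.

The top eigenvalue of $Y_n$ is $y_n=t_n+O(1)$, and it has a unit eigenvector $e_n$ with $\|e_n-e\|=O(1/t_n)$. Let $\Pi=I-ee'$ and $\Pi_n=I-e_ne_n'$. Then $\Pi_nY_n\Pi_n=\Pi X_n\Pi+O(1/t_n)$. Since $(e,X_n^k\Pi b^{[n]})\to0$ for every $k$, the spectral measure of $b^{[n]}$ for $Y_n$ has the form $a_n\delta_{y_n}+\nu_n$. Here $a_n\to\bar b^2$, the measure $\nu_n$ is eventually supported in $[-3,3]$, and $\nu_n\to\sigma^2\nu_{sc}$ weakly.

The orthonormal polynomials of $\nu_{sc}$ take the values $1,0,-1,0,\dots$ at $0$. Hence
$$\min\Big\{\int Q^2d\nu_{sc}:\deg Q\le k,\ Q(0)=1\Big\}=\frac1{\lfloor k/2\rfloor+1}.\tag{8}$$
Put $L=\lceil R^2\sigma^2\rceil\ge2$, so that $\sigma^2/L<R^{-2}<\sigma^2/(L-1)$.

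For the upper bound, let $Q$ attain (8) with $k=2L-2$. By Lemma 4 with $\omega=0$, we may take $Q$ to have only real zeros. The polynomial $P_n(y)=(1-y/y_n)Q(y)$ vanishes at $y_n$, so
$$\sup_{0\le s\le T}\|e^{A^{[n]}s}P_n(Y_n)b^{[n]}\|^2\le e^{6c_nT}\int P_n^2\,d\nu_n\to\frac{\sigma^2}L<R^{-2}.$$
Thus (5) holds for the polynomial $P_n(\cdot/c_n)$ when $n$ is large. Lemma 3 with $\eta=0$ gives $S^{[n]}(R)\le2L-1$.

For the lower bound, suppose that along a subsequence there are polynomials $P_n$ of degree at most $2L-2$ with $P_n(0)=1$ and $\|P_n(Y_n)b^{[n]}\|\le1/R$. Their coefficients are bounded, because $\nu_n\to\sigma^2\nu_{sc}$. The values $P_n(y_n)$ are bounded, because $\bar b\neq0$. Since $y_n\to\infty$, the coefficient of $y^{2L-2}$ tends to zero. Any limit polynomial has degree at most $2L-3$, and (8) gives $\sigma^2/(L-1)\le R^{-2}$, a contradiction. Theorem 2 now gives $S^{[n]}(R)\ge2L-1$ for large $n$. ∎

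## V. Examples

We use the following consequence of the Legendre expansion. If $q$ is a polynomial of degree at most $k$ and $\alpha_0$ is an endpoint of an interval of length $c$, then
$$\int q^2\ge\frac{c\,q(\alpha_0)^2}{(k+1)^2},\tag{9}$$
where the integral is over that interval. Equality is attained.

### A. Example 1

Consider the ensemble $\dot x(t,\alpha)=-\alpha x(t,\alpha)+u(t)$ for $\alpha\in[0,1]$. By (9), $r_k=1/(k+1)$. Theorem 3 gives $S(R)=\lceil R\rceil-1$ for every horizon.

Next, let $A$ be the Dirichlet Laplacian on $(0,1)$, and let $b$ be the indicator function of a subinterval. Then $b\notin D(A)$, so $r_k=\|b\|$ for all $k$. No switching occurs for $R\le1/\|b\|$. For every larger $R$, Theorem 2.2 gives a target whose sparse optimal controls switch infinitely often.

### B. Example 2

Let $W$ be the indicator function of $\{\alpha+\beta\le c\}$, where $0<c\le1$, and let $m=1$ and $b=1$. Then $(Ax)(\alpha)=\int_0^{c-\alpha}x$ on $[0,c]$, and $Ax=0$ elsewhere. The span of $Ab,\dots,A^kb$ consists of the polynomials of degree at most $k$ on $[0,c]$ that vanish at $c$, extended by zero. Hence $d=\infty$, and (9) gives
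$$r_k^2=1-c+\frac c{(k+1)^2}.$$

For $c<1$, the threshold in Theorem 5 is $R^*=(1-c)^{-1/2}$. By the proof of Theorem 4, Problem 1 has no solution for the target (4) with $u\equiv1/2$ and $p=\mathbf 1_{(c,1]}/(1-c)$. The nonconvex problems of [13] then have no solution either, since by [13, Theorem 4] any solution would be sparse optimal.

### C. Example 3

Take $c=1$ in Example 2, and let $b_1,b_2,b_3$ be the indicator functions of $[0,\frac14)$, $[\frac14,\frac34)$ and $[\frac34,1]$. This is the threshold network of [13, Example 3].

The operator $A$ has the orthonormal eigenbasis $\phi_i(\alpha)=\sqrt2\cos(\alpha/\lambda_i)$, with eigenvalues $\lambda_i=2/((4i+1)\pi)$ for $i\in\mathbb Z$. We have $(1,\phi_i)=\sqrt2\lambda_i$ and $|(b_j,\phi_i)|\le2\sqrt2|\lambda_i|$. Therefore $r_k(b_j)\le2r_k(1)=2/(k+1)$.

Conversely, let $\deg P\le k$ and $P(0)=1$. Then $P(A)b_j$ is a polynomial of degree at most $k$ on each of the three intervals, and it has a unit jump at $\frac14$ or $\frac34$. Applying (9) on both sides of the jump gives $1\le\sqrt6\,(k+1)\|P(A)b_j\|$. Since $M=e^{2T/\pi}$, Theorem 3 yields
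$$R/\sqrt6-1\le S_j(R)\le2e^{2T/\pi}R.$$
By Theorem 5, for each $R$ the same bounds hold for all sufficiently large networks in any sequence satisfying Assumption 1 with this limit.

## VI. Conclusion

The worst-case number of switchings of a sparse optimal control is governed by the convergence of GMRES for $Ax=b$. The correspondence is exact for self-adjoint dissipative systems, and it gives two-sided bounds when the skew-symmetric part is bounded. For bounded operators, the same residuals decide $L^0$–$L^1$ equivalence. They also determine the threshold for bounded switching in convergent networks.

Several questions remain. We do not know whether the factor $\sqrt{k+1}$ in Theorem 3.3 can be removed. Existence is characterized only for bounded $A$ and one input. Boundary control is not covered. Finally, an exact terminal constraint gives no a priori bound on the multiplier, so our dimension-free bounds do not apply to it directly.

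## References

[1] N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd, 1965.

[2] L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe and R. Vidal, Sparsity in control problems: Recent trends and open challenges, arXiv:2610.09787.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, *Electron. J. Probab.* 19 (2014).

[4] C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768.

[5] O. Dalin, A. Ovseevich and M. Margaliot, On the asymptotic switching density in time-optimal control of linear systems, arXiv:2609.07431.

[6] A. A. Feldbaum, Optimal processes in automatic control systems, *Avtomat. i Telemekh.* 14 (1953).

[7] Z. Füredi and J. Komlós, The eigenvalues of random symmetric matrices, *Combinatorica* 1 (1981).

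[8] S. Ganguly and K. Kashima, Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence, arXiv:2601.07256.

[9] S. Gao and P. E. Caines, Graphon control of large-scale networks of linear systems, *IEEE Trans. Automat. Control* 65 (2020).

[10] O. Hájek, On the number of roots of exp-trig polynomials, *Computing* 18 (1977).

[11] H. Hermes and J. P. LaSalle, *Functional Analysis and Time Optimal Control*, Academic Press, 1969.

[12] T. Ikeda and K. Kashima, Sparse actuator placement for infinite-dimensional networked systems: Application to graphon-based control, arXiv:2612.43139.

[13] T. Ikeda and M. Nagahara, Sparse optimal control for infinite-dimensional linear systems with applications to graphon control, arXiv:2507.18030.

[14] S. Janson, *Graphons, Cut Norm and Distance, Couplings and Rearrangements*, NYJM Monographs 4, 2013.

[15] A. Khovanskii and S. Yakovenko, Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$, *J. Dynam. Control Systems* 2 (1996).

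[16] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[17] M. Nagahara, D. E. Quevedo and D. Nešić, Maximum hands-off control: A paradigm of control effort minimization, *IEEE Trans. Automat. Control* 61 (2016).

[18] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[19] Y. Saad and M. H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* 7 (1986).

[20] F. Tröltzsch and D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191.

[21] M. Voorhoeve, On the oscillation of exponential polynomials, *Math. Z.* 151 (1976).

## Appendix A: Proof of Lemma 3

The case $k=0$ is trivial, so let $k\ge1$. At an accumulation point of the zeros of $\varphi$, Rolle's theorem makes $\varphi,\dots,\varphi^{(k)}$ vanish, and hence also $P(\partial)\varphi$. So there are finitely many zeros. A small perturbation in $C^k$ preserves the hypothesis and does not reduce the number of sign changes. We may therefore assume that $\varphi$ is a polynomial.

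Order the zeros $z_1,\dots,z_k$ of $P$ so that their imaginary parts satisfy $\beta_1\ge\dots\ge\beta_k=-\beta_1$. Put $\varphi_0=\varphi$ and $\varphi_i=(\partial-z_i)\varphi_{i-1}$. Then $\varphi_k$ is real and has no zero in $[0,T]$. Choose a compact interval $J\subset[0,T]$ that contains the zeros of $\varphi$ in $(0,T)$, and whose endpoints are not zeros of any $\varphi_i$.

For a nonzero entire function $f$, let $Z(f)$ be its number of zeros in $J$, counted with multiplicity, and put
$$V_\beta(f)=\pi Z(f)+\int_J\Big|\operatorname{Im}\frac{f'}f-\beta\Big|\,ds.$$
The integrand is bounded, because the polar part of $f'/f$ at a real zero is real. We claim that
$$V_{\beta_i}(\varphi_{i-1})\le V_{\beta_i}(\varphi_i)+\pi.\tag{10}$$
With $g=e^{-z_is}\varphi_{i-1}$, this is Voorhoeve's inequality $V_0(g)\le V_0(g')+\pi$. We include a proof.

Put $h=g'/g$ and $\gamma=|\operatorname{Arg}h|\in[0,\pi]$. Then $g''/g'=h+h'/h$. Wherever $h$ is finite and not real, $\gamma'=\operatorname{sgn}(\operatorname{Im}h)\operatorname{Im}(h'/h)$. Hence
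$$|\operatorname{Im}(g''/g')|\ge|\operatorname{Im}h|+\gamma'$$
outside a finite set. This also holds if $\operatorname{Im}h\equiv0$, since $\gamma$ is then piecewise constant.

Let $n_0$ be the number of distinct zeros of $g$ in $J$. Let $n_1$ be the number of distinct zeros of $g'$ in $J$ that are not zeros of $g$. At a zero $s_0$ of $g$, we have $h\sim l/(s-s_0)$ with $l\ge1$, so $\gamma$ jumps by $-\pi$. At each of the $n_1$ other points it jumps by at most $\pi$, and elsewhere it is continuous. Thus
$$\int_J\gamma'\,ds\ge-\pi+\pi n_0-\pi n_1.$$
Since $Z(g')\ge Z(g)-n_0+n_1$, we obtain (10).

Changing $\beta$ to $\beta'$ changes $V_\beta(f)$ by at most $|J||\beta-\beta'|$. Applying (10) for $i=1,\dots,k$ therefore gives
$$\pi Z(\varphi)+|J|\beta_1=V_{\beta_1}(\varphi_0)\le k\pi+2|J|\beta_1+V_{\beta_k}(\varphi_k)=k\pi+3|J|\beta_1.$$
Hence $Z(\varphi)\le k+2T\eta/\pi$. ∎

## Appendix B: Proof of Lemma 4

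Put $G=I-\alpha A$, $x=Gv$ and $y=Av$. Then $x,y\in D(A)$ and $Ax=Gy$. For $\xi\in D(A)$, define $E(\xi)^2=\|G\xi\|^2+\beta^2\|A\xi\|^2$. Since $\xi=G\xi+\alpha A\xi$, the Cauchy–Schwarz inequality gives
$$\beta^2\|\xi\|^2\le(\alpha^2+\beta^2)E(\xi)^2.\tag{11}$$

Let $\Delta=(x,Ay)-(Ax,y)$. Then $(Gx,Ay)=(Ax,Gy)+\Delta$ and $2(Ax,Gy)=\|Ax\|^2+\|Gy\|^2$. Therefore
$$\|(G^2+\beta^2A^2)v\|^2=\|Gx+\beta^2Ay\|^2=E(x)^2+\beta^2E(y)^2+2\beta^2\Delta.$$
Put $\delta=\omega/|\operatorname{Im}z|=\omega(\alpha^2+\beta^2)/|\beta|$. By (1) and (11),
$$2\beta^2|\Delta|\le4\delta|\beta|E(x)E(y)\le4\delta^2E(x)^2+\beta^2E(y)^2.$$
It follows that
$$\|(G^2+\beta^2A^2)v\|^2\ge(1-4\delta^2)E(x)^2\ge(1-4\delta^2)\|G^2v\|^2.\qquad∎$$

## Appendix C: Proof of Proposition 1

Put $s_i=T-t_i$, and let $\mathcal F$ be the span of the functions $e^{s_iz}$. Let $f\in\mathcal F$ minimize $\|f(A)b\|$ subject to $f(0)=1$. The minimum is positive by Lemma 1. The vector $f(A)b$ is orthogonal to $g(A)b$ whenever $g\in\mathcal F$ and $g(0)=0$. Hence $p=f(A)b/\|f(A)b\|^2$ satisfies $\theta_p(s_i)=1$ for all $i$. We show that $\|p\|<R$.

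First, $f$ has at least $N-2$ real zeros. Suppose instead that it changes sign at only $l\le N-3$ points. These points are nonzero, since $f(0)=1$. In the span of $l+3$ of the exponentials, choose $g\ne0$ with a double zero at $0$ and a zero at each of these points. By (Z), $g$ has no further zeros, even counting multiplicity. Then $fg$ has constant sign and finitely many real zeros. The spectral measure $\nu$ of $b$ has infinite support, so $\int fg\,d\nu\ne0$. This contradicts the orthogonality above.

Next we remove the zeros by the classical variation-diminishing argument. Write $\hat\chi(z)=\int e^{zs}d\chi(s)$ for a signed measure $\chi$ on $[0,T]$. If $\hat\chi(z_0)=0$ with $z_0$ real, integration by parts gives
$$\hat\chi(z)=-(z-z_0)\int_0^Te^{zs}e^{-z_0s}\Phi(s)\,ds,\qquad\Phi(s)=\int_{[0,s]}e^{z_0t}d\chi(t).$$
Since $\Phi(0-)=\Phi(T)=0$, the function $\Phi$ has at least one sign change fewer than $\chi$.

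The function $f$ is the transform of a measure with at most $N-1$ sign changes. Removing all its real zeros, with multiplicity, gives $f=Q\hat\chi$. Here $Q$ is a polynomial with $Q(0)=1$ and $N-2\le\deg Q\le N-1$. The measure $\chi$ has at most one sign change, and $\hat\chi$ has no real zero. Exactly one sign change would give $\hat\chi$ opposite signs near $+\infty$ and $-\infty$, which is impossible. Since $\hat\chi(0)=1$, it follows that $\chi$ is a probability measure. Thus $\hat\chi\ge e^{-T\|A\|}$ on the spectrum of $A$, and
$$\frac1{\|p\|}=\|f(A)b\|\ge e^{-T\|A\|}\|Q(A)b\|\ge e^{-T\|A\|}r_{N-1}>\frac1R.$$

By Lemma 1, the $2N$ vectors $e^{As_i}b$ and $Ae^{As_i}b$ are linearly independent. A small change of $p$ therefore makes $\theta_p'(s_i)\ne0$ for all $i$, while preserving $\theta_p(s_i)=1$ and $\|p\|<R$. Choose a $\{0,\pm1\}^m$-valued control satisfying (3), and take the target (4). By (3), every solution of Problem 1 for this target switches between $0$ and $1$ at each $t_i$. ∎
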